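# The Price of Dynamic Consistency in Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector quantizer is dynamically consistent if, after any sequence of insertions and deletions, it answers as though it had just been rebuilt. Aden-Ali et al. obtained a consistent quantizer in which every update reassigns few points, by replacing $k$-means with a kd-tree. We ask how many codewords such a quantizer needs if its distortion must stay within a constant factor of optimal $k$-means on every dataset. We show that in dimension $d$ the answer is $\widetilde\Theta(kd)$. The lower bound is topological: with $o(kd)$ codewords, some update must reassign $n/\mathrm{poly}(k,d)$ of the $n$ points. The matching upper bound is deterministic and reassigns $\mathrm{poly}(k,d,\log n)$ points in every update. The factor $d$ is the price of consistency itself, since a quantizer that may depend on its history needs only $\widetilde O(k)$ codewords.

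## 1 Introduction

Vector databases save memory by replacing each vector, or each block of its coordinates, with the index of a codeword. The usual way to choose codewords is $k$-means, as in Product Quantization [12]. This is awkward when the data changes. One insertion can change the optimal clustering completely, and reassigning a point generally requires its full-precision vector, which is kept on disk.

Aden-Ali, Ferhatosmanoglu, Greaves-Tunnell, Mishra and Wagner [2] address this with CoDEQ, a quantizer whose cells are the leaves of an exact-median kd-tree. For every choice of its random seed, CoDEQ has two properties:

- **(i) Consistency.** The partition depends only on the current dataset, so it never becomes stale.
- **(ii) Stability.** Every update reassigns $O(K)$ points, where $K$ is the number of codewords.

The accuracy of CoDEQ is evaluated empirically, and no bound relates its distortion to that of $k$-means. One could hope to recover such a bound by allowing somewhat more than $k$ codewords. This leads to our question: *how many codewords does a consistent and stable quantizer need in order to be as accurate as $k$-means?*

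### 1.1 Our Contributions

We answer the question up to polylogarithmic factors, for constant-factor accuracy and all $k$ above a constant.

Our first result is that $\Omega(kd)$ codewords are necessary (Theorem 3.1). The bound holds for unbounded computation, and even if moving codewords and renaming cells are free. It gains a factor of almost $\log n$ when $k$, $d$ and the number of reassignments are polylogarithmic.

Our second result is that $\widetilde O(kd)$ codewords suffice (Theorem 4.5). Together, the two results determine the optimal code length (Corollary 4.6):
$$\log_2 k+\log_2 d+\Theta(\log\log n)\quad\text{bits per point.}$$

Finally, we show where the factor $d$ comes from (Theorem 5.1). In each row of the table, the distortion is $O(1)$ times optimal and every update reassigns $\mathrm{poly}(k,d,\log n)$ points. Coordinates have $\Theta(\log n)$ bits.

| Quantizer | Accurate on | Codewords |
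|---|---|---|
| Deterministic, history-dependent | every dataset | $\widetilde\Theta(k)$ |
| Randomized, consistent | each fixed dataset, with high probability | $\widetilde\Theta(k)$ |
| Deterministic, consistent | every dataset | $\widetilde\Theta(kd)$ |

The upper bounds control the number of reassignments. They do not control the time or disk access needed to find them, and we do not propose them as practical methods.

**Our techniques.** For the lower bound, we place the data near a circle in $\mathbb R^d$. A few codewords quantize a circle well, but they must break its rotational symmetry. A consistent and stable quantizer would have to break this symmetry almost continuously, for all positions of the circle at once. An Euler class obstruction shows that this takes $\Omega(d)$ codewords. Applying the obstruction to $\Omega(k)$ circles simultaneously gives $\Omega(kd)$.

For the upper bound, we solve regularized fractional covering problems, whose solutions move slowly under updates. The difficulty is keeping the solutions sparse. We show that one fixed perturbation of the costs does so for all datasets at once. A first application yields $\widetilde O(kd^4)$ centers, and a second merges them into $\widetilde O(kd)$ cells. A greedy assignment then turns slow fractional movement into few reassignments.

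### 1.2 Prior Methods

Most work on consistent clustering counts changes to the set of centers [4, 10, 14]. One such change can reassign a whole cluster, and the maintained solution may depend on the update history. Chakraborty et al. [6] count reassigned points, but compute the new clustering from a given old one. Yoshida and Ito [21] bound the expected change of a randomized clustering when a random point is deleted. None of these works combines (i) and (ii) with accuracy on every dataset. To our knowledge, neither a construction with $\mathrm{poly}(k,d,\log n)$ codewords nor a lower bound growing with $d$ has appeared for this combination. Section 6 discusses further related work and the origins of our tools.

## 2 Definitions and Computational Model

The universe is $U=\{0,\dots,\Delta-1\}^d$ with the Euclidean distance. A dataset is a set $X\subset U$ of at most $n$ points, and $k\le n$. Let $\lambda=\log(nd\Delta)$. The notation $\widetilde O$ hides factors $\lambda^{O(1)}$, and "poly" means $(kd\lambda)^{O(1)}$. We write $B(x,\rho)$ for the closed ball in $U$, and $y(S)=\sum_{c\in S}y_c$ for $y\in\mathbb R^U$.

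A *quantizer with $K$ codewords* maintains a partition of $X$ into at most $K$ cells. As in [2], the proxy $\tilde x$ of a point $x$ is the mean of its cell, and its code is the $\lceil\log_2K\rceil$-bit index of that cell. The *distortion* is $\sum_{x\in X}\|x-\tilde x\|^2$. Its minimum over partitions into at most $k$ cells is $\mathrm{OPT}_k(X)$.

**Definition 2.1.** A quantizer is:

- *consistent* if its partition is a function $Q(X)$ of the current dataset;
- *$r$-stable* if the partitions before and after any update agree, once the updated point and at most $r$ other points are ignored;
- *$\alpha$-accurate* if its distortion is always at most $\alpha\,\mathrm{OPT}_k(X)$.

The first condition is the dynamic consistency of [2], for queries that ask whether two points share a cell. Amortizing $r$ would not help a consistent quantizer, since an expensive update can be undone and repeated.

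Passing from $X$ to $X'$ by deletions followed by insertions gives the following fact.

**Fact 2.2.** Let $Q$ be consistent and $r$-stable, with $r\ge1$. Then $Q(X)$ and $Q(X')$ can be made equal by removing at most $3r|X\triangle X'|$ points from the two partitions in total.

## 3 A Topological Lower Bound on Codebook Size

**Theorem 3.1.** Let $\alpha\ge1$, $k\ge9\sqrt\alpha$ and $d\ge2$, and let $r,h\ge1$ be integers. Suppose that
$$n\ge k\,(10^5rhk^2d^3)^h\qquad\text{and}\qquad\Delta\ge9n^2.$$
Then every consistent, $r$-stable, $\alpha$-accurate quantizer has $K=\Omega(hkd/\sqrt\alpha)$ codewords.

For $h=1$, the theorem says that an accurate, consistent quantizer with $o(kd/\sqrt\alpha)$ codewords reassigns at least $\lfloor n/(10^5k^3d^3)\rfloor$ points in some update. For fixed $k$ and $d$, this is a constant fraction of a full rebuild. If $k$, $d$ and $r$ are polylogarithmic in $n$, we may instead take $h=\Theta(\log n/\log\log n)$.

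The theorem also applies to randomized quantizers that are consistent and stable for every seed. If the codebook is too small, every seed has a dataset on which accuracy fails.

We outline the argument for one circle; the proof is in Appendix A. Let $D=\lfloor d/2\rfloor$. Each unit vector $u\in\mathbb C^D$ defines a circle $\{e^{i\theta}u\}$. We choose a dataset near this circle that depends only on the circle and changes a few points at a time as the circle moves. Projecting the sum of a cell $C$ onto $u$ gives a complex number $S_C$. Consider the moments
$$F_j=\sum_C|S_C|\,e^{ij\arg S_C}.$$
By stability, the moments are almost continuous in $u$. By consistency, replacing $u$ with $e^{i\theta}u$ multiplies $F_j$ by $e^{ij\theta}$. A Borsuk–Ulam type theorem then gives a circle on which $F_1,\dots,F_{D-1}$ almost vanish. With at most $D/2$ cells, this forces $\sum_C|S_C|$ to almost vanish too. On that circle, the quantizer is barely better than a single codeword at the center.

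## 4 A Matching Quantizer

We construct the quantizer from four components. All proofs for this section are in Appendix B.

### 4.1 Sparse Covering Programs

Let $J$ be a finite set of candidates, and put
$$W=60k,\qquad\delta=\frac1{9\ln(4|J|)},\qquad\eta=\frac\delta{2W}.$$
An *instance* is a finite list of clients, each with a weight $w_i\ge0$ and a coverage vector $a_i\in[0,1]^J$. Given costs $f\in[1,2]^J$, its *solution* is the unique minimizer over $y\in\mathbb R_{\ge0}^J$ of
$$\Psi(y)=\sum_iw_i\,(1-\langle a_i,y\rangle)_+^2+\langle f,y\rangle+\eta\|y\|_2^2.$$
Its *value* $V$ is the minimum, so the solution has $\|y\|_1\le V$. A *load* of the instance is any vector $g=\sum_iv_ia_i$ with $v\ge0$, $\sum_iv_i\le2W$ and $\|g\|_\infty\le3$. Loads do not depend on $f$.

**Lemma 4.1.** Consider a family of instances whose loads all lie within $\ell_\infty$-distance $\delta$ of a set of at most $e^H$ vectors. There is one cost vector $f$ with the following guarantees for all instances in the family of value at most $W$:

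- **Sparsity:** The solution has at most $H+1$ nonzero entries.
- **Movement:** Two such instances, with objectives $\Psi,\Psi'$ and solutions $y,y'$, satisfy $\|y-y'\|_1\le\frac{H+1}\eta\|\nabla\Psi'(y)-\nabla\Psi(y)\|_\infty$.

### 4.2 Choosing and Merging Centers

Let $\mathrm{out}_\rho(X)$ be the least number of points of $X$ left uncovered by $k$ balls of radius $\rho$ centered in $U$. We say that $y\in\mathbb R^U_{\ge0}$ *covers* $x$ if $y(B(x,\rho))\ge1/2$. Applying Lemma 4.1 with $J=U$ gives slowly moving covers.

**Lemma 4.2.** There is $s=\widetilde O(kd^4)$ such that, for all $\rho>0$ and $t\ge1/32$, some map $X\mapsto y\in\mathbb R_{\ge0}^U$ has these properties:

- **Size:** $\|y\|_1\le5k$ and $|\operatorname{supp}y|\le s$.
- **Movement:** An update changes $y$ by at most $\mathrm{poly}/t$ in $\ell_1$.
- **Coverage:** If $t\ge\mathrm{out}_\rho(X)$, then $y$ covers all but at most $16t$ points of $X$.

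Three of the four factors of $d$ arise because there are exponentially many candidates. To remove them, we let nearby centers share a *name*. We choose the names by a second covering program, which has only $e^{O(\lambda^2)}$ candidates. Let $\mathcal Y$ be the set of nonnegative vectors satisfying the size bounds of Lemma 4.2.

**Lemma 4.3.** There is $s'=\widetilde O(kd)$ such that, for every $\rho>0$, some set $\mathcal R$ of names and some map $\sigma:\mathcal Y\to\mathbb R_{\ge0}^{U\times\mathcal R}$ have these properties:

- **Size:** The nonzero entries $\sigma_{c,R}$ have $c\in\operatorname{supp}y$ and involve at most $s'$ names.
- **Diameter:** If $\sigma_{c,R}>0$ and $\sigma_{c',R}>0$, then $\|c-c'\|\le16\rho$.
- **Movement:** $\|\sigma(y)-\sigma(y')\|_1\le\mathrm{poly}\cdot\|y-y'\|_1$.
- **Coverage:** If $y$ covers $x$, then $\sigma_{c,R}\ge1$ for some $c\in B(x,\rho)$ and some $R$.

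### 4.3 Dynamic Updates

A *slot* is a ball with a nonnegative integer capacity. We fill an ordered list of slots greedily. Each slot in turn takes the unassigned points in its ball, in lexicographic order, until it is full or none remain. As in the kd-tree of [2], a change can cascade, but it displaces only one point at each step.

**Lemma 4.4.** In a list of $M$ slots, inserting or deleting one point, or changing one capacity by one, changes the assignment of at most $M$ other points.

### 4.4 Putting Everything Together

Let $\rho$ range over the powers of two from $1/32$ to $2^{\lceil\log_2(\Delta\sqrt d)\rceil}$. Let $t$ range over the powers of two from $1/32$ to $2^{\lceil\log_2n\rceil}$. The partition $Q(X)$ is defined as follows.

1. For each pair $(\rho,t)$, compute $y$ by Lemma 4.2 and then $\sigma(y)$ by Lemma 4.3.
2. Give slot $(\rho,t,c,R)$ the ball $B(c,\rho)$ and the capacity $\lfloor32t\,\sigma_{c,R}\rfloor$.
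3. Order the slots by increasing $\rho$, then decreasing $t$, then a fixed order on $(c,R)$. Fill them greedily.
4. Let cell $(\rho,t,R)$ consist of the points in the slots $(\rho,t,c,R)$, over all $c$.

### 4.5 Theoretical Guarantees

**Theorem 4.5.** The quantizer $Q$ is deterministic and consistent, and has the following guarantees:

- **Codewords:** $K=\widetilde O(kd)$.
- **Reassignments:** Every update reassigns at most $(kd\lambda)^{O(1)}$ points.
- **Accuracy:** For every dataset $X$, every set $Z\subset\mathbb R^d$ of $k$ points and every $\tau\ge0$,
$$|\{x\in X:\|x-\tilde x\|>\tau\}|\le32\,|\{x\in X:\operatorname{dist}(x,Z)>\tau/72\}|.$$

Integrating against $2\tau\,d\tau$ shows that $Q$ is $\alpha_0$-accurate, where $\alpha_0=32\cdot72^2$. The same partition is also within a constant factor of optimal for $k$-median and $k$-center. We have not optimized the constants.

**Corollary 4.6.** Fix $\alpha\ge\alpha_0$ and a sufficiently large constant $C$. Let $n$ be large, $9n^2\le\Delta\le n^C$, $k\ge9\sqrt\alpha$, $d\ge2$ and $\log(kd)\le(\log n)^{0.9}$. The least code length of a consistent, $\alpha$-accurate, $(kd\log n)^C$-stable quantizer is $\log_2k+\log_2d+\Theta(\log\log n)$.

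The first covering program has $|U|$ variables. Whether the guarantees of Theorem 4.5 can be achieved with fast updates in the memory-disk model of [2] remains open.

## 5 Removing the Dependence on Dimension

Giving up consistency, or giving up accuracy on all datasets simultaneously, removes the factor $d$. The proof is in Appendix C.

**Theorem 5.1.** There are quantizers with $\widetilde O(k)$ codewords of each of the following kinds:

- **History-dependent:** deterministic, $O(1)$-accurate and $\widetilde O(k^2)$-stable.
- **Randomized:** consistent and $(k\lambda)^{O(1)}$-stable for every seed, with distortion $O(\mathrm{OPT}_k(X))$ with probability at least $1-1/n$ for each fixed $X$.

## 6 Extended Related Work

**Topology and stability.** The closest precedent for our lower bound is due to Meulemans, Verbeek and Wulms [15]. They show that stateless algorithms for orientation-based shape descriptors of moving points cannot be both continuous and approximately optimal. Topological arguments also give dimension-dependent bounds for list replicability [8, 9], which count the likely outputs of a learner. Kovalev [13] constructs clustering maps that are Lipschitz in the Hausdorff metric, with dimension-free bounds that grow linearly in the number of points. Our problem has discrete updates, unlabeled partitions and a constant approximation factor, and it measures how many extra codewords overcome the obstruction.

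**Origins of the tools.** The Fejér kernel estimate in Appendix A is a classical power sum argument [18]. Lemma 4.1 uses exponential shifts to make near-ties unlikely, as in Miller, Peng and Xu [16]. Its movement bound is the standard stability argument for regularized minimization [5]. We construct nets by Maurey's empirical method [20]. Lemma 4.4 is an alternating-path argument of the kind used for greedy matching [3]. The history-dependent quantizer uses gradual rebuilding [19], and the randomized one uses the familiar fact that random projection preserves $k$-means costs (see [7]).

## A Proof of the Lower Bound

### A.1 Two Preliminary Facts

Let $\mathbb S$ be the unit sphere of $\mathbb C^D$. Consider functions $F_{s,j}:\mathbb S^q\to\mathbb C$, for $1\le s\le q$ and $1\le j<D$. Call them *equivariant* if
$$F_{s,j}(e^{i\theta_1}u_1,\dots,e^{i\theta_q}u_q)=e^{ij\theta_s}F_{s,j}(u).$$

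**Proposition A.1.** Let the $F_{s,j}$ be bounded, Borel and equivariant. Suppose that every $u$ has a neighborhood on which each $F_{s,j}$ stays within $\omega$ of $F_{s,j}(u)$. Then some $u$ satisfies $|F_{s,j}(u)|\le2\omega$ for all $s,j$.

*Proof.* Assume $D\ge2$, since otherwise there is nothing to prove. Suppose first that the functions are continuous. They then form a section of $\bigoplus_{s,j}L_s^{\otimes j}$ over $(\mathbb{CP}^{D-1})^q$, where $L_s$ is the hyperplane bundle of the $s$-th factor. The base has cohomology ring $\mathbb Z[x_1,\dots,x_q]/(x_1^D,\dots,x_q^D)$, with $x_s=c_1(L_s)$. The Euler class of the bundle is
$$\prod_{s,j}(jx_s)=((D-1)!)^q\prod_sx_s^{D-1}\ne0.$$
A bundle with a nowhere-zero section has Euler class zero (see [17, §§9, 14]). Hence the functions have a common zero.

In general, let $\epsilon$ be a Lebesgue number of the given neighborhoods, so that each ball of radius $\epsilon$ lies in one of them. Replace $F_{s,j}(u)$ by the average of $F_{s,j}(u')$ under the uniform measure weighted by $(\epsilon-\|u-u'\|)_+$. The new functions are continuous, equivariant and within $2\omega$ of the old ones. Take their common zero. ∎

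**Proposition A.2.** Let $F_j=\sum_{a=1}^Mw_ae^{ij\theta_a}$, where $w_a\ge0$ and $M\le D/2$. If $|F_j|\le\epsilon$ for $1\le j<D$, then $F_0\le\epsilon\sqrt D$.

*Proof.* The Fejér kernel $\Phi(\theta)=\sum_{|j|<D}(1-|j|/D)e^{ij\theta}$ is nonnegative, and $\Phi(0)=D$. Using Cauchy–Schwarz in the last step,
$$F_0^2+D\epsilon^2\ge\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)|F_j|^2=\sum_{a,b}w_aw_b\Phi(\theta_a-\theta_b)\ge D\sum_aw_a^2\ge2F_0^2.\qquad∎$$

### A.2 Proof of Theorem 3.1

Put
$$D=\lfloor d/2\rfloor,\quad g=\lceil7\sqrt\alpha\rceil,\quad\kappa=\lfloor(k-1)/g\rfloor,\quad q=\kappa h,\quad m=10^5rhk^2d^3.$$
Then $1\le\kappa\le k/7$ and $\kappa=\Omega(k/\sqrt\alpha)$. Let $Q$ be consistent and $r$-stable with $K\le qD/4$. We find a dataset on which $Q$ is not $\alpha$-accurate. Identify $\mathbb C^D$ with the first $2D$ coordinates of $\mathbb R^d$.

**Sites:** For each level $\ell\in[h]$, let $\rho_\ell=2nm^{h+1-\ell}$. A *site* $s=(\ell,i)$, with $i\in[\kappa]$, is the ball of radius $2\rho_\ell$ around $o_s=10i\rho_\ell e_1$. The sites of level $\ell$ lie within $12\kappa\rho_\ell$ of the origin, so those of later levels lie within $\rho_\ell$ of it. It follows that the $q$ sites are disjoint, and that every other site of level at least $\ell$ is at distance at least $8\rho_\ell$ from $o_s$.

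**Datasets:** Triangulate $\mathbb{CP}^{D-1}$, and represent its vertices by unit vectors $p_1,p_2,\dots$. The barycentric coordinates give continuous functions $\varphi_v:\mathbb S\to[0,1]$ that are invariant under multiplication by $e^{i\theta}$ and sum to one. At most $2D-1$ of them are nonzero at any point. Take the triangulation fine enough that $\varphi_v(w)>0$ implies that $p_v$ is within $1/m$ of the circle $\{e^{i\theta}w\}$.

For $u=(u_s)_s\in\mathbb S^q$, the dataset $X(u)$ has $m^\ell$ points in each site $s$ of level $\ell$. The $j$-th of them is $o_s+\rho_\ell p_v$, where $v$ is the least index with
$$\varphi_1(u_s)+\dots+\varphi_v(u_s)\ge(j-\tfrac12)/m^\ell.\tag{1}$$
There are at most $2\kappa m^h\le n$ points in total.

Give the pairs $(s,j)$ distinct residues modulo $n$. By a fixed rule, round each point to a nearest integer vector whose first coordinate has the residue of its pair. This makes the points distinct, and moves each by at most $n+\sqrt d\le2n\le\rho_\ell/m$. All norms are at most $12\kappa\rho_1\le4n^2$, so one fixed translation places every $X(u)$ in $U$. We suppress this translation.

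For $x$ in a site $s$ of level $\ell$, let $\xi_x=(x-o_s)/\rho_\ell$. The construction has three properties:

- **(a)** $X(u)$ is unchanged when any $u_s$ is multiplied by $e^{i\theta}$.
- **(b)** For $x\in X(u)$ in site $s$, the vector $\xi_x$ is within $2/m$ of the circle $\{e^{i\theta}u_s\}$.
- **(c)** Every $u$ has a neighborhood on which $|X(u)\triangle X(u')|\le4Dq$.

For (c), note that the $j$-th point of a site is constant near $u$ unless the right side of (1) equals one of the partial sums. These sums take fewer than $2D$ positive values, so fewer than $2D$ points move in each site.

**Moments:** For $x$ in site $s$, let $z_x=\sum_{i=1}^D(u_s)_i\overline{(\xi_x)_i}$. Then $|z_x|\le2$.

Let $P$ be any partition of a finite subset of the union of the sites. Consider a cell $C$ and a site $s$ of level $\ell$. Let $a$ and $b$ be the numbers of points of $C$ inside and outside $s$. Let $\zeta$ be the mean of $z_x$ over the $a$ inside points, with $\zeta=0$ if $a=0$. Define
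$$S_{C,s}=\frac{(a-b)_+\,\zeta}{m^\ell},\qquad F_{s,j}(P,u)=\sum_{C\in P}|S_{C,s}|\,e^{ij\arg S_{C,s}}\quad(0\le j<D).$$
The factor $(a-b)_+$ ensures that each cell contributes to at most one site.

Adding a point to $C$ changes $(a-b)_+$ by at most $1$ and $\zeta$ by at most $4/(a+1)$. It therefore changes $S_{C,s}$ by at most $6/m^\ell$. The map $w\mapsto|w|e^{ij\arg w}$ is $\max(1,j)$-Lipschitz. Hence
$$\text{adding or removing one point changes }F_{s,j}(P,u)\text{ by at most }6\max(1,j)/m^\ell.\tag{2}$$

**Choosing the circles:** Let $F_{s,j}(u)=F_{s,j}(Q(X(u)),u)$. The map $X(u)$ takes finitely many values, each on a Borel set, and $F_{s,j}(P,\cdot)$ is continuous. So these functions are bounded and Borel. They are equivariant by (a).

By (c), Fact 2.2 and (2), replacing $Q(X(u))$ with $Q(X(u'))$ for $u'$ near $u$ changes each moment by at most $72rqD^2/m$. Thus Proposition A.1 applies with $\omega=80rqD^2/m$. Fix the point $u$ that it provides.

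Let $K_s$ count the cells of $Q(X(u))$ that have a strict majority of their points in $s$. Since $\sum_sK_s\le qD/4$, on some level $\ell$ the numbers $K_s$ sum to at most $\kappa D/4$. At least $\kappa/2$ sites of this level have $K_s\le D/2$. Call these sites *starved*. By Proposition A.2, each starved site has
$$F_{s,0}(u)\le2\omega\sqrt D\le1/100.$$

Obtain $X'$ from $X(u)$ by deleting levels $1,\dots,\ell-1$. This deletes at most $2\kappa m^{\ell-1}$ points. By Fact 2.2 and (2), every starved site satisfies
$$F_{s,0}(Q(X'),u)\le\frac1{100}+\frac{36r\kappa}m\le\frac1{50}.\tag{3}$$

**Distortion of $Q(X')$:** Write $\rho=\rho_\ell$, and let $C$ be a cell of $Q(X')$ with mean $\mu$. If $\mu$ is more than $4\rho$ from the center of every starved site, then each point of $C$ in a starved site contributes at least $4\rho^2$.

Otherwise, $\|\mu-o_s\|\le4\rho$ for exactly one starved site $s$. Define $a,b,\zeta$ for $C$ and $s$ as above. Each of the $b$ outside points contributes at least $16\rho^2$. The inside points have $|z_x|^2\ge0.9$ by (b). Since $\xi_x\mapsto z_x$ is a real-linear contraction, they contribute at least
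$$\rho^2\sum|z_x-\zeta|^2\ge\rho^2(0.9a-2a|\zeta|)\ge\rho^2\big(0.9a-2m^\ell|S_{C,s}|-4b\big).$$
Here we used $|\zeta|\le2$ and $a\le(a-b)_++b$. So $C$ contributes at least $\rho^2(0.9|C|-2m^\ell|S_{C,s}|)$.

Summing over cells and applying (3), the distortion is at least
$$\rho^2m^\ell\sum_{s\text{ starved}}\big(0.9-2F_{s,0}(Q(X'),u)\big)\ge0.4\,\kappa m^\ell\rho^2.$$

**Optimal distortion:** Place $g$ equally spaced codewords on each circle $\{o_s+\rho e^{i\theta}u_s\}$ of level $\ell$, and one codeword at the origin. This uses at most $k$ codewords. Each point of level $\ell$ is within $(\pi/g+2/m)\rho\le4\rho/g$ of a codeword. Assigning the later levels to the origin costs at most
$$\sum_{i\ge1}\kappa m^{\ell+i}\Big(\frac{12\kappa\rho}{m^i}\Big)^2\le\frac{288\kappa^3m^\ell\rho^2}m\le\frac{\kappa m^\ell\rho^2}{g^2}.$$
Therefore $\alpha\,\mathrm{OPT}_k(X')\le\frac{17}{49}\kappa m^\ell\rho^2<0.4\,\kappa m^\ell\rho^2$, and $Q$ is not $\alpha$-accurate. ∎

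## B Proofs for the Matching Quantizer

### B.1 Sampling and Projection

**Proposition B.1.** Let $0<\gamma<1$ and $q=\lceil6W\gamma^{-2}\ln(4M)\rceil$. Let $v\in\mathbb R^U_{\ge0}$ have $\|v\|_1\le2W$, and fix at most $M$ test vectors in $[0,1]^U$. There is a sum $\hat v$ of at most $q$ point masses of size $2W/q$, supported in $\operatorname{supp}v$, such that every test vector $a$ satisfies
$$|\langle a,\hat v\rangle-\langle a,v\rangle|\le\gamma\max(1,\langle a,v\rangle).$$

*Proof.* Draw $q$ independent samples. Each equals $c$ with probability $v_c/(2W)$, and is empty with the remaining probability. By Bernstein's inequality, a given test fails with probability at most $2e^{-\gamma^2q/(6W)}\le1/(2M)$. Take a union bound. ∎

There are at most $(|U|+1)^q$ possible vectors $\hat v$, whatever $v$ and the tests may be.

We also use the Johnson–Lindenstrauss lemma in the following form [1, 11]. For $s\ge2$ there is $d'=O(\log s)$ such that, for any set of at most $s$ points, a uniformly random $A\in\{\pm1\}^{d'\times d}$ satisfies
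$$\tfrac23\sqrt{d'}\,\|x-x'\|\le\|Ax-Ax'\|\le\tfrac43\sqrt{d'}\,\|x-x'\|\tag{4}$$
for all pairs in the set, with probability at least $1-1/s$.

### B.2 Proof of Lemma 4.1

**Costs:** Let $f_j=2-9\delta E_j$, where the $E_j$ are independent exponential variables of mean one. With probability at least $3/4$, all $f_j\ge1$.

Call a vector $\hat g$ of the net *bad* if $f_j\ge\hat g_j-2\delta$ for all $j$, and $f_j\le\hat g_j+\delta$ for at least $H+1$ indices $j$. Condition on the set of indices satisfying the second inequality. By memorylessness, each of them satisfies the first with probability at most $1-e^{-1/3}<1/3$, independently. So some net vector is bad with probability at most $e^H3^{-H-1}\le1/3$. Fix $f\in[1,2]^J$ for which none is bad. Then
$$\text{every load }g\le f+\delta\text{ has at most }H+1\text{ indices with }g_j\ge f_j.\tag{5}$$

**Sparsity:** Let $y$ solve an instance of value $V\le W$. Put $v_i=2w_i(1-\langle a_i,y\rangle)_+$ and $g=\sum_iv_ia_i$. Optimality gives $g_j\le f_j+2\eta y_j$, with equality when $y_j>0$. Since $y_j\le W$, we have $g\le f+\delta\le3$. Moreover,
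$$\sum_iv_i=\langle g,y\rangle+\sum_iv_i(1-\langle a_i,y\rangle)=\langle f,y\rangle+2\eta\|y\|_2^2+2\sum_iw_i(1-\langle a_i,y\rangle)_+^2\le2V.$$
Thus $g$ is a load. As $g_j\ge f_j$ on the support of $y$, the claim follows from (5).

**Movement:** Strong convexity and the optimality of $y$ and $y'$ give
$$2\eta\|y-y'\|_2^2\le\langle\nabla\Psi'(y)-\nabla\Psi'(y'),y-y'\rangle\le\langle\nabla\Psi'(y)-\nabla\Psi(y),y-y'\rangle.$$
By sparsity, $\|y-y'\|_1^2\le2(H+1)\|y-y'\|_2^2$. Hölder's inequality completes the proof. ∎

### B.3 Proof of Lemma 4.2

**Build:** Take $J=U$. Each $x\in X$ is a client of weight $k/t$, whose coverage vector is the indicator of $B(x,\rho)$. Proposition B.1, with $M=|U|$ and $\gamma=\delta/3$, gives a net for the loads of all datasets with
$$H=O(k\log^4|U|)=\widetilde O(kd^4).$$
Put $s=\lceil H\rceil+1$ and fix the costs from Lemma 4.1. If the instance has solution $y^*$ and value $V$, output
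$$y=\chi y^*,\qquad\chi=\min\{1,(5-V/k)_+\}.$$

**Size:** If $y\ne0$, then $V<5k\le W$. Both bounds follow.

**Movement:** An update changes $V$ by at most $k/t\le32k$, and so changes $\chi$ by at most $1/t$. Unless both outputs are zero, both values are at most $37k\le W$. The update changes the gradient of the objective by at most $2k/t$ in $\ell_\infty$. By Lemma 4.1, the output moves by at most $2ks/(\eta t)+W/t$.

**Coverage:** Let $t\ge\mathrm{out}_\rho(X)$. The indicator of $k$ optimal centers shows that $V\le k+3k$, so $\chi=1$. Each uncovered point contributes more than $k/(4t)$ to $V$. Hence there are at most $16t$ of them. ∎

### B.4 Proof of Lemma 4.3

**Names:** There are at most $(|U|+1)^s$ subsets of $U$ of size at most $s$. By a union bound, some list of $O(s\log|U|)$ sign matrices contains, for each such subset, a matrix satisfying (4) on it. Let $\mathcal R$ consist of the sets
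$$\{x\in U:\|Ax-o\|\le\tfrac83\sqrt{d'}\rho\},$$
where $A$ is in the list and $o$ is an integer point of $[-d\Delta,d\Delta]^{d'}$. Then $\log|\mathcal R|=O(\lambda^2)$. For any $S\subset U$ with $|S|\le s$ and any $p\in S$, taking a suitable $A$ and $o=Ap$ gives a name $R_p$ with
$$S\cap B(p,2\rho)\subseteq S\cap R_p\subseteq B(p,4\rho).\tag{6}$$

**Build:** A name may contain distant points, so we test it against $y$. Define its *defect* at $c$ by
$$e_y(c,R)=\min\Big\{1,\ 8\big(\tfrac14-y(R\cap B(c,8\rho))\big)_++8\,y(R\setminus B(c,8\rho))\Big\}.$$
The instance for $y\in\mathcal Y$ has $J=\mathcal R$ and one client for each $c\in\operatorname{supp}y$, with
$$a^y_c(R)=(4W)^{-e_y(c,R)},\qquad w_c=32sW\,y_c\big(y(B(c,2\rho))-\tfrac14\big)_+.$$

Its value is at most $W$, for any costs. To see this, take a maximal set of positive-weight clients $p$ with pairwise distances greater than $4\rho$. Their balls $B(p,2\rho)$ are disjoint and have mass greater than $1/4$, so there are at most $20k$ of them. Apply (6) with $S=\operatorname{supp}y$. Every positive-weight client $c$ is within $4\rho$ of some $p$, and then $e_y(c,R_p)=0$. The indicator of the names $R_p$ therefore has objective at most $3\cdot20k=W$.

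**A net for the loads:** Let $g=\sum_cv_ca_c^y$ be a load. Proposition B.1, with $M=|\mathcal R|$ and $\gamma=\delta/6$, gives $\hat v$ such that $g'=\sum_c\hat v_ca_c^y$ is within $\delta/2$ of $g$. In particular, $g'\le4$.

Apply the proposition again, now to $y$, with $\gamma'=\delta/(256\ln(4W))$ and $M=2s|\mathcal R|$. The tests are the indicators of $R\cap B(c,8\rho)$ and $R\setminus B(c,8\rho)$, for $c\in\operatorname{supp}y$ and $R\in\mathcal R$. Call the result $\hat y$.

The defect is unchanged if both tested masses are truncated at $1/4$. Each truncated mass changes by at most $\gamma'$ when $y$ is replaced with $\hat y$. So $|e_{\hat y}(c,R)-e_y(c,R)|\le16\gamma'$, and therefore
$$|a_c^{\hat y}(R)-a_c^y(R)|\le(e^{\delta/16}-1)\,a_c^y(R)\le\tfrac\delta8\,a_c^y(R).$$
It follows that $\sum_c\hat v_ca_c^{\hat y}$ is within $\delta/2$ of $g'$, and hence within $\delta$ of $g$.

This vector is determined by $(\hat v,\hat y)$. Since $1/\delta=O(\lambda^2)$, each of the two samples consists of $\widetilde O(k)$ points of $U$. We thus have one net for all $y\in\mathcal Y$, with $H=\widetilde O(kd)$.

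Put $s'=\lceil H\rceil+1$, fix the costs from Lemma 4.1, and let $z$ solve the instance for $y$. Define
$$\sigma_{c,R}=8ss'\,y_c\Big(a_c^y(R)-\frac1{4W}\Big)z_R.$$

**Size:** This follows from $|\operatorname{supp}z|\le s'$.

**Diameter:** If $\sigma_{c,R}$ and $\sigma_{c',R}$ are positive, both defects are less than one. Then
$$y(R\cap B(c,8\rho))>\tfrac18>y(R\setminus B(c',8\rho)).$$
Hence the two balls intersect.

**Movement:** Write the instances for $y$ and $y'$ on the common client list $\operatorname{supp}y\cup\operatorname{supp}y'$, using zero weights where needed. There are at most $2s$ clients. Each $w_c$ and each $a_c^y(R)$ is bounded by poly and is poly-Lipschitz in $y$ with respect to $\ell_1$. Since $\|z\|_1\le W$, each coordinate of
$$\sum_cw_c\,(1-\langle a_c^y,z\rangle)_+\,a_c^y$$
changes by at most $\mathrm{poly}\cdot\|y-y'\|_1$ when $y$ is replaced with $y'$ and $z$ is held fixed. Lemma 4.1 now gives $\|z-z'\|_1\le\mathrm{poly}\cdot\|y-y'\|_1$.

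At most $2ss'$ entries are nonzero in $\sigma(y)$ or $\sigma(y')$. Each is a product of four poly-bounded, poly-Lipschitz factors, which proves the claim.

**Coverage:** If $y$ covers $x$, then some $c\in B(x,\rho)$ has $y_c\ge1/(2s)$. Also $y(B(c,2\rho))\ge1/2$, so $w_c\ge4W$. As the value is at most $W$, we get $\langle a_c^y,z\rangle\ge1/2$. Thus
$$\sum_R\Big(a_c^y(R)-\frac1{4W}\Big)z_R\ge\frac14.$$
Some term is at least $1/(4s')$, and the corresponding name has $\sigma_{c,R}\ge1$. ∎

### B.5 Proof of Lemma 4.4

Run the two greedy assignments side by side. We claim that after each slot their sets of unassigned points agree, except that one run may have one *extra* point. An inserted or deleted point is extra from the start. A capacity change creates at most one extra point, at the slot concerned.

Consider a slot with equal capacities in the two runs, reached with an extra point $x$. In the run that has $x$, the slot may leave $x$, take $x$ in addition to the same points, or take $x$ in place of one point. In the last case, the displaced point becomes extra. The claim holds in all three cases.

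Each slot makes at most one new point extra. A point that is never extra has the same assignment in both runs. ∎

### B.6 Proofs of Theorem 4.5 and Corollary 4.6

**Consistency and codewords:** All costs and matrices are fixed independently of the data, so the partition is a function of $X$. There are $O(\lambda^2)$ pairs $(\rho,t)$, each with at most $s'$ nonempty cells.

**Reassignments:** For each pair $(\rho,t)$, an update changes the capacities by a total of at most
$$32t\,\|\sigma(y)-\sigma(y')\|_1+2ss'=\mathrm{poly}.$$
Only poly slots have positive capacity before or after the update. On this list of slots, apply Lemma 4.4 once for the updated point and once for each unit of capacity change. Only poly points change slots, and a point that keeps its slot keeps its cell.

**Accuracy:** Fix $\rho$. We claim that for each $t\ge\mathrm{out}_\rho(X)$, at most $16t$ points remain unassigned after the slots of $(\rho,t)$.

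At most $32t$ points are unassigned before these slots. This is immediate for the largest $t$, and follows by induction for the others. Every covered point lies in the ball of one of these slots with capacity at least $32t$, so it is assigned. At most $16t$ points are uncovered, which proves the claim.

Taking the least such $t$, at most $32\,\mathrm{out}_\rho(X)$ points remain after radius $\rho$. This includes the case $\mathrm{out}_\rho(X)=0$, where $16t=1/2$. In particular, every point is assigned by the last radius.

A cell of radius $\rho$ has diameter at most $18\rho$, so its points have error at most $18\rho$. For $\rho=1/32$ the diameter is less than one, and the error is zero.

Given $\tau$, let $\rho$ be the least radius in our list with $\rho>1/32$ and $18\rho>\tau$. If there is none, no point has error greater than $\tau$. Otherwise, every such point is still unassigned after radius $\rho/2$, so there are at most $32\,\mathrm{out}_{\rho/2}(X)$ of them. Moving each point of $Z$ to its nearest point of $U$ at most doubles its distance to any data point. Therefore
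$$\mathrm{out}_{\rho/2}(X)\le|\{x:\operatorname{dist}(x,Z)>\rho/4\}|\le|\{x:\operatorname{dist}(x,Z)>\tau/72\}|.$$
This proves Theorem 4.5. ∎

For Corollary 4.6, the upper bound follows from Theorem 4.5, since $\lambda=O(\log n)$. For the lower bound, apply Theorem 3.1 with $h=\lfloor(\log n)^{0.05}\rfloor$. Its hypothesis holds for large $n$, because
$$\log k+h\log(10^5rhk^2d^3)=O\big((\log n)^{0.95}\big).\qquad∎$$

## C Proof of Theorem 5.1

**History-dependent quantizer:** Use the radii of Section 4.4, and let $t$ range over the powers of two from $1$ to $2^{\lceil\log_2n\rceil}$. For each $(\rho,t)$, once every $t$ updates, compute $k$ balls attaining $\mathrm{out}_\rho$ for the current dataset and create a slot for each.

The capacity of such a slot rises from $0$ to $10t$ in steps of $10$ per update, stays there for $t$ updates, and then falls to $0$ at the same rate. To initialize, treat the initial dataset as having been present at all earlier times. Order the slots by increasing $\rho$, decreasing $t$ and creation time, with fixed tie-breaking. At the end of each radius, add $k$ slots of capacity $5$ whose balls attain $\mathrm{out}_\rho$ and are recomputed after every update. Fill the slots greedily, and let each slot be a cell.

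There are $\widetilde O(k)$ active slots, and an update changes their capacities by $\widetilde O(k)$ in total. By Lemma 4.4, the quantizer is $\widetilde O(k^2)$-stable.

At any time, each pair $(\rho,t)$ has $k$ slots of capacity $10t$ that were computed together at most $2t$ updates ago. Their balls miss at most $\mathrm{out}_\rho(X)+4t$ current points. By induction, at most $5t$ points remain unassigned after each $t\ge\mathrm{out}_\rho(X)$. If $\mathrm{out}_\rho(X)=0$, the last $k$ slots take all remaining points. So at most $10\,\mathrm{out}_\rho(X)$ points remain after radius $\rho$. Cells of radius $\rho$ have diameter at most $2\rho$, and accuracy follows as in Appendix B.6.

**Randomized quantizer:** The construction of Section 4 and its analysis apply unchanged to multisets, provided the copies have a fixed order. Draw a sign matrix $A$ with $d'=O(\log n)$ rows. Apply the construction to the multiset $AX\subset[-d\Delta,d\Delta]^{d'}$, ordering the images by their original vectors, and pull the partition back to $X$. For every $A$, this quantizer is consistent, is $(k\lambda)^{O(1)}$-stable and has $\widetilde O(k)$ codewords.

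For a fixed $X$, the bounds (4) hold on $X$ with probability at least $1-1/n$. The distortion of any partition equals
$$\sum_C\frac1{2|C|}\sum_{x,x'\in C}\|x-x'\|^2.$$
On this event, projection multiplies the distortion of every partition by a factor between $4d'/9$ and $16d'/9$. The resulting partition of $X$ therefore has distortion at most $4\alpha_0\,\mathrm{OPT}_k(X)$. ∎
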